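# A Supporting-Line Proof of the Worst-Case Conditional Value-at-Risk Formula

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the formula of Zhu and Fukushima for the worst-case CVaR over all mixtures of finitely many distributions. As in their work, the confidence level lies in $(0,1)$ and the loss is integrable under each distribution. The proof lets the tail probability vary. The worst-case CVaR, multiplied by the tail probability, is a concave function of that probability, and the slope of a supporting line is an optimal threshold. No minimax theorem, compactness argument or continuity argument is used. The same proof yields their formula for compact convex sets of distributions on a finite sample space. It also yields the known extension to any nonempty convex set of distributions under which the loss is integrable.

*Subject Classifications:* Finance, portfolio: conditional value-at-risk; Programming, stochastic: distributional uncertainty, minimax formulas.

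## 1 Introduction

Conditional Value-at-Risk (CVaR) is convenient in optimization because it is the minimum, over a scalar threshold, of an expectation (Rockafellar and Uryasev 2000, 2002). If the distribution is uncertain, the worst-case CVaR is therefore a supremum of minima. Zhu and Fukushima (2005, 2009) showed that the two operations can be interchanged. Their main result, Theorem 1, treats the mixtures of finitely many distributions. Their Theorem 2 treats compact convex sets of distributions on a finite sample space. Their linear and second-order cone programs for portfolio selection rest on these two formulas.

The original proof uses continuity of CVaR in the mixing weights, confines the optimal thresholds of all mixtures to one compact interval, applies the minimax theorem of Fan (1953), and then removes the restriction to the interval. Related interchanges are obtained from a compact interval and a minimax theorem by Bartl, Drapeau and Tangpi (2020) and by Shyamalkumar and Wang (2026). Mao, Wang and Wu (2023, Theorem 1(b)) extended the formula to convex sets that are bounded above in increasing convex order. Kuhn, Shafiee and Wiesemann (2025, Theorem 5.18) obtained it for any nonempty convex set of distributions under which the loss is integrable, using inf-compactness in the threshold and a lopsided minimax theorem. For finite mixtures there is also a textbook route: show that an optimal threshold exists, and apply the subdifferential formula for a maximum of convex functions. There the interchange is carried by the subdifferential formula.

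The proof given here needs neither a general interchange theorem nor a preliminary argument that bounds the thresholds or shows that an optimal one exists. It produces the optimal threshold as the slope of a concave function of one variable, and verifies optimality in one line. The only convex analysis involved is that chord slopes of a concave function decrease.

The ingredients have earlier sources. Lemma 1 below is an elementary part of the conjugacy between expected excess and integrated quantiles (Ogryczak and Ruszczyński 2002, Rockafellar and Royset 2014). Guan, Jiao and Wang (2022) use that conjugacy to compute worst-case expected excess from worst-case CVaR. Concavity of CVaR in the distribution was derived from the minimization formula by Pertaia and Uryasev (2019); see also Tselishchev (2019). We apply the same observation to the distribution and the tail probability jointly. Reading a multiplier off the slope of a value function is the perturbation method of Rockafellar (1974), and Zhang, Yang and Gao (2022) vary the radius of a Wasserstein ball in a similar spirit. Our contribution is to combine these ideas into a direct proof of the worst-case CVaR formula, which we have not seen elsewhere. The formula itself, including its extension to convex sets, is not new.

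Section 2 contains the proof for mixtures, followed by the discrete and general convex cases. Section 3 works through a small example, and Section 4 concludes.

## 2 The Minimization Formula for Worst-Case CVaR

Let $f(\boldsymbol{x},\boldsymbol{y})$ be the loss caused by a decision $\boldsymbol{x}\in\mathcal{X}\subseteq\mathbb{R}^n$ and a random vector $\boldsymbol{y}\in\mathbb{R}^m$. The distribution $P$ of $\boldsymbol{y}$ lies in a nonempty set $\mathscr{P}$, and may be continuous, discrete or neither. Fix $\boldsymbol{x}$ and a confidence level $\beta\in(0,1)$, and write

$$L\triangleq f(\boldsymbol{x},\boldsymbol{y}),\qquad q\triangleq 1-\beta,\qquad [z]^+\triangleq\max\{z,0\}.$$

Throughout, we assume $\mathrm{E}_P(|L|)<+\infty$ for each $P\in\mathscr{P}$ and each $\boldsymbol{x}\in\mathcal{X}$. Put

$$F_\beta(\boldsymbol{x},\alpha,P)\triangleq\alpha+\frac1q\,\mathrm{E}_P\big([L-\alpha]^+\big).\tag{1}$$

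Like Zhu and Fukushima, we start from the Rockafellar–Uryasev expression

$$\mathrm{CVaR}_\beta(\boldsymbol{x},P)=\min_{\alpha\in\mathbb{R}}F_\beta(\boldsymbol{x},\alpha,P).\tag{2}$$

For completeness, Remark 1 derives it from the definition of CVaR as a tail mean.

**Definition 1** *The worst-case CVaR of $\boldsymbol{x}$ over $\mathscr{P}$ is*

$$\mathrm{WCVaR}_\beta(\boldsymbol{x})\triangleq\sup_{P\in\mathscr{P}}\mathrm{CVaR}_\beta(\boldsymbol{x},P).$$

It is immediate from (2) that

$$\mathrm{WCVaR}_\beta(\boldsymbol{x})\le\sup_{P\in\mathscr{P}}F_\beta(\boldsymbol{x},\alpha,P)\qquad\text{for every }\alpha\in\mathbb{R}.\tag{3}$$

The task is to find one $\alpha$ for which equality holds. To do so, we replace $q$ by a variable $r\in[0,1]$ and define

$$\varphi(P,r)\triangleq\inf_{\alpha\in\mathbb{R}}\Big\{r\alpha+\mathrm{E}_P\big([L-\alpha]^+\big)\Big\},\qquad g(r)\triangleq\sup_{P\in\mathscr{P}}\varphi(P,r).\tag{4}$$

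Thus $g(q)=q\,\mathrm{WCVaR}_\beta(\boldsymbol{x})$. The inequality $[z]^+\ge rz$ and the choice $\alpha=0$ give the bounds

$$r\,\mathrm{E}_P(L)\le\varphi(P,r)\le\mathrm{E}_P\big([L]^+\big).\tag{5}$$

The following lemma says that every threshold is optimal for some tail probability.

**Lemma 1** *Let $P\in\mathscr{P}$, $a\in\mathbb{R}$ and $r=P(L>a)$. Then*

$$\varphi(P,r)=ra+\mathrm{E}_P\big([L-a]^+\big).$$

**Proof.** Let $h$ be the indicator of $\{L>a\}$. For every $\alpha$,

$$r\alpha+\mathrm{E}_P\big([L-\alpha]^+\big)\ \ge\ r\alpha+\mathrm{E}_P\big((L-\alpha)h\big)=\mathrm{E}_P(Lh).$$

The right-hand side does not depend on $\alpha$, and equality holds at $\alpha=a$. □

### 2.1 Mixtures of Distributions

Given distributions $P^1,\dots,P^l$, let

$$\mathscr{P}_M\triangleq\Big\{\sum_{i=1}^l\lambda_iP^i:\ \lambda_i\ge0,\ \sum_{i=1}^l\lambda_i=1\Big\},\qquad F^i_\beta(\boldsymbol{x},\alpha)\triangleq F_\beta(\boldsymbol{x},\alpha,P^i).$$

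**Theorem 1** (Zhu and Fukushima) *Let $\beta\in(0,1)$, and let $f(\boldsymbol{x},\boldsymbol{y})$ be integrable under each of $P^1,\dots,P^l$. Then the worst-case CVaR over $\mathscr{P}_M$ satisfies*

$$\mathrm{WCVaR}_\beta(\boldsymbol{x})=\min_{\alpha\in\mathbb{R}}\ \max_{1\le i\le l}F^i_\beta(\boldsymbol{x},\alpha).\tag{6}$$

**Proof.** By (5), $g$ is finite on $[0,1]$. The expression in braces in (4) is affine in the pair $(P,r)$. So for $P,Q\in\mathscr{P}_M$ and $r,s,t\in[0,1]$,

$$t\varphi(P,r)+(1-t)\varphi(Q,s)\le\varphi\big(tP+(1-t)Q,\ tr+(1-t)s\big)\le g\big(tr+(1-t)s\big).\tag{7}$$

Taking suprema over $P$ and $Q$ shows that $g$ is concave. Hence the chord slopes $(g(r)-g(q))/(r-q)$ with $r>q$ are no larger than those with $r<q$. Both kinds occur because $0<q<1$, so some real number $a$ lies between them. This means that

$$g(r)\le g(q)+a(r-q)\qquad\text{for all }r\in[0,1].\tag{8}$$

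Now take any $P\in\mathscr{P}_M$ and put $r=P(L>a)$. By Lemma 1 and (8),

$$qF_\beta(\boldsymbol{x},a,P)=\varphi(P,r)+a(q-r)\le g(r)+a(q-r)\le g(q)=q\,\mathrm{WCVaR}_\beta(\boldsymbol{x}).\tag{9}$$

Thus (3) is an equality at $\alpha=a$. Since $F_\beta$ is affine in $P$, the right-hand side of (3) equals $\max_iF^i_\beta(\boldsymbol{x},\alpha)$, and (6) follows. □

The minimum in (6) is attained for every $\boldsymbol{x}$, so minimizing first in $\alpha$ gives the form used in portfolio selection.

**Corollary 1** (Zhu and Fukushima) *If the assumptions of Theorem 1 hold for each $\boldsymbol{x}\in\mathcal{X}$, then*

$$\inf_{\boldsymbol{x}\in\mathcal{X}}\mathrm{WCVaR}_\beta(\boldsymbol{x})=\inf_{(\boldsymbol{x},\alpha)\in\mathcal{X}\times\mathbb{R}}\ \max_{1\le i\le l}F^i_\beta(\boldsymbol{x},\alpha).$$

*A pair $(\boldsymbol{x}^*,\alpha^*)$ is optimal on the right if and only if $\boldsymbol{x}^*$ is optimal on the left and $\alpha^*$ attains the minimum in (6) for $\boldsymbol{x}^*$.*

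**Remark 1** The computation in Lemma 1 also proves (2). Let $v=\min\{\alpha:P(L\le\alpha)\ge\beta\}$ be the Value-at-Risk. Since $P(L>v)\le q\le P(L\ge v)$, there is $\theta\in[0,1]$ such that

$$h=\mathbf{1}_{\{L>v\}}+\theta\,\mathbf{1}_{\{L=v\}}$$

has mean $q$. The tail mean that defines CVaR is $\mathrm{E}_P(Lh)/q$. It equals $\mathrm{E}_P(L\mathbf{1}_{\{L\ge v\}})/q$ when $L$ has no atom at $v$; otherwise $\theta$ splits the atom, as in Rockafellar and Uryasev (2002). Now $[L-\alpha]^+\ge(L-\alpha)h$, with equality at $\alpha=v$. Hence $F_\beta(\boldsymbol{x},\alpha,P)\ge\mathrm{E}_P(Lh)/q$, with equality at $\alpha=v$, which is (2).

### 2.2 Discrete Distributions and General Convex Sets

Before its last sentence, the proof of Theorem 1 used only two facts about $\mathscr{P}_M$: it is convex, and $g$ is finite. A finiteness check therefore gives the general formula found in Kuhn, Shafiee and Wiesemann (2025). The proof also identifies all optimal thresholds.

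**Theorem 2** *Let $\beta\in(0,1)$, and let $\mathscr{P}$ be a nonempty convex set of distributions, under each of which $f(\boldsymbol{x},\boldsymbol{y})$ is integrable. Then*

$$\mathrm{WCVaR}_\beta(\boldsymbol{x})=\min_{\alpha\in\mathbb{R}}\ \sup_{P\in\mathscr{P}}F_\beta(\boldsymbol{x},\alpha,P),\tag{10}$$

*where both sides may be $+\infty$. When they are finite, the minimizers are exactly the numbers $a$ that satisfy (8).*

**Proof.** If $g(q)=+\infty$, then (3) is an equality for every $\alpha$. Suppose $g(q)<+\infty$. Inequality (7) holds because $\mathscr{P}$ is convex, and $g>-\infty$ by (5). Given $r\in[0,1]$ with $r\ne q$, write $q=tr+(1-t)s$ with $s\in\{0,1\}$ and $t\in(0,1)$, and fix $Q\in\mathscr{P}$. Taking the supremum over $P$ in (7) gives

$$t\,g(r)\le g(q)-(1-t)\varphi(Q,s)<+\infty.$$

So $g$ is finite and concave, and a number $a$ satisfying (8) exists as before. For every such $a$, (9) holds for all $P\in\mathscr{P}$. Together with (3), this proves (10) and shows that $a$ is a minimizer.

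Conversely, if $a$ is a minimizer, then for all $P\in\mathscr{P}$ and $r\in[0,1]$,

$$\varphi(P,r)\le qF_\beta(\boldsymbol{x},a,P)+a(r-q)\le g(q)+a(r-q).$$

Taking the supremum over $P$ gives (8). □

Theorem 2 of Zhu and Fukushima is the following special case.

**Corollary 2** (Zhu and Fukushima) *Let $\beta\in(0,1)$. Suppose that $\boldsymbol{y}$ takes the values $\boldsymbol{y}_{[1]},\dots,\boldsymbol{y}_{[S]}$, with probabilities $\boldsymbol{\pi}$ ranging over a nonempty compact convex set $\mathscr{P}_\pi$ of probability vectors. Then*

$$\mathrm{WCVaR}_\beta(\boldsymbol{x})=\min_{\alpha\in\mathbb{R}}\ \max_{\boldsymbol{\pi}\in\mathscr{P}_\pi}\Big\{\alpha+\frac1{1-\beta}\sum_{k=1}^S\pi_k\,[f(\boldsymbol{x},\boldsymbol{y}_{[k]})-\alpha]^+\Big\}.$$

**Proof.** This is (10). The inner supremum may be written as a maximum because an affine function attains its supremum on a compact set. □

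## 3 An Illustrative Example

Take $\beta=1/2$ and $l=2$. Under $P^1$ the loss is $1$ with certainty. Under $P^2$ it is $2$ with probability $1/4$ and $0$ otherwise. Both distributions have CVaR equal to $1$.

For $P_\lambda=(1-\lambda)P^1+\lambda P^2$, the function minimized in (4) is piecewise linear and bounded below, with breakpoints among $2$, $1$ and $0$. Evaluating it at these points gives

$$\varphi(P_\lambda,r)=\min\Big\{2r,\ r+\frac\lambda4,\ 1-\frac\lambda2\Big\}.$$

A maximizing weight is $\lambda=\min\{1,\,4(1-r)/3\}$, so

$$g(r)=\min\Big\{2r,\ \frac{1+2r}{3}\Big\}.$$

At $q=1/2$, the function $g$ has value $2/3$ and slope $2/3$. The worst-case CVaR is therefore $4/3$, and by Theorem 2 the unique optimal threshold is $a=2/3$. Indeed,

$$F^1_\beta\big(\boldsymbol{x},\tfrac23\big)=\tfrac23+2\cdot\tfrac13=\tfrac43,\qquad F^2_\beta\big(\boldsymbol{x},\tfrac23\big)=\tfrac23+2\cdot\tfrac14\cdot\tfrac43=\tfrac43.$$

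The worst mixture is strictly riskier than either component. Moreover, the Value-at-Risk of every mixture lies in $\{0,1,2\}$. So one cannot prove (6) simply by taking $\alpha$ to be the Value-at-Risk of a worst mixture.

## 4 Conclusions and Future Directions

For an integrable loss, a confidence level in $(0,1)$ and a nonempty convex set of distributions, the worst-case CVaR formula follows from two elementary facts. The function $g$ is concave, and every threshold is optimal for its own tail probability. The value $g(1-\beta)$ determines the worst-case risk. When this value is finite, the supporting slopes at $1-\beta$ are the optimal thresholds.

A natural next case is a weighted sum of CVaRs at several confidence levels. One would then vary several tail probabilities at once, and a supporting hyperplane would replace the supporting line. We have not pursued that case here.
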